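\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{G-AMA with fewer samples than variables:\\ Linear convergence at a rate independent of the penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known linear rates of first-order methods for sparse inverse covariance estimation deteriorate with the condition number of the solution. With fewer samples than variables, this number is unbounded as the penalty $\lambda$ tends to zero. We prove that G-AMA, the dual method of Dalal and Rajaratnam, escapes this dependence on almost every dataset. First, we replace their lower bound on the eigenvalues of the iterates, which is exponentially small in the dimension $p$, by a bound of order $\lambda/(p\log p)$. This is optimal up to the logarithm. Second, for every data matrix outside an explicit algebraic set of measure zero, one contraction factor $\gamma<1$ is valid for all $\lambda>0$ simultaneously. Third, for Gaussian data and any given $\lambda$, the iteration count is with probability $1-\delta$ at most $\log(1/\epsilon)$ times a polynomial in $p$, $1/\delta$ and the population condition number, with no dependence on $\lambda$. Fourth, the primal method G-ISTA has local contraction factor at least $1-O(\lambda^2)$ for every nonzero singular sample covariance and every constant step. The results for G-AMA cover both a constant step and Barzilai--Borwein steps with backtracking.
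\end{abstract}

\section{Introduction}
We study the speed at which the $\ell_1$ penalized likelihood estimate of a Gaussian graphical model can be computed. Let the columns of $V\in\R^{p\times n}$ be $n$ observations of $p\ge2$ variables, scaled so that $S=VV^T$ is the sample covariance. For a penalty $\lambda>0$, the estimate $X_*$ of the inverse covariance solves
\begin{equation}\label{primal}
\underset{X\succ0}{\text{minimize}}\quad-\log\det X+\la S,X\ra+\lambda\|X\|_1 .
\end{equation}
Its inverse $Y_*=X_*^{-1}$ solves the dual problem
\begin{equation}\label{dual}
\text{minimize}\quad f(Y)=-\log\det Y\quad\text{over}\quad\B=\{Y=Y^T:\|Y-S\|_\infty\le\lambda\}.
\end{equation}
Here $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $f=+\infty$ outside the positive definite cone.

Dalal and Rajaratnam \cite{DR} introduced G-AMA, which amounts to projected gradient descent on (\ref{dual}) from $Y_0=S+\lambda I$. Their main theorem (Theorem 3.5 of the arXiv version) gives
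\begin{equation}\label{old}
\|Y_{k+1}-Y_*\|_F\le\Big(1-\frac{\tau}{\beta^2}\Big)\|Y_k-Y_*\|_F
\quad\text{for step sizes}\quad\tau<\Big(\frac{\lambda^p}{\beta^{p-1}}\Big)^2,
\end{equation}
where $\beta=\|Y_0-Y_*\|_F+\|Y_*\|_2$. The resulting iteration bound is of order $(\beta/\lambda)^{2p}\log(1/\epsilon)$.

Sharper eigenvalue bounds can improve (\ref{old}), but they cannot remove $\lambda$ from it. The Hessian of $f$ at $Y_*$ has condition number $\kappa(Y_*)^2$, and $\kappa(Y_*)\ge\max_iS_{ii}/(p\lambda)$ whenever $n<p$. The experiments in \cite{DR} suggest that this is the wrong measure of difficulty. On their temperature data, lowering $\lambda$ raises $\kappa(Y_*)$ from about $590$ to about $7200$, yet the reported iteration counts of G-AMA stay between $580$ and $1161$.

We prove that the rate of G-AMA is in fact bounded away from one, uniformly in $\lambda$, for almost every $V$. For random data we also give a polynomial bound that involves neither $\lambda$ nor $\kappa(Y_*)$. The reason is that the directions in which $f$ is flat are blocked by the active constraints of (\ref{dual}).

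Section 2 describes the algorithm and its step sizes. Section 3 develops the main result, Theorem \ref{main}, and compares it with the behavior of the primal method. Section 4 treats general bound constraints and acceleration, and Section 5 gives two examples on sharpness. All proofs are collected in the appendices.

\subsection{Prior Work}
We group earlier results by the type of method.

\subsection*{Block Coordinate Descent Methods}
Row-by-row methods for (\ref{dual}) and (\ref{primal}) were developed in \cite{BEA,FHT,MH}. Each update solves a lasso problem or a box constrained quadratic program. The a priori bounds on the solution in Lemma \ref{basic} are essentially those of \cite{BEA,Lu09}.

\subsection*{Proximal Gradient and Newton-type Methods}
Lu \cite{Lu09} obtained an $O(1/\sqrt\epsilon)$ bound by applying Nesterov's method to a smooth dual. The closest results to ours, besides \cite{DR}, concern the primal proximal gradient method G-ISTA. The analysis of Guillot et al.\ \cite{GISTA} yields $O(p^3(p+\|S\|_2/\lambda)^2\log(1/\epsilon))$ iterations. Atchad\'e, Mazumder and Chen \cite{AMC} showed that its eventual rate, with a suitable step, is governed by $\kappa(Y_*)^2$. Restarted acceleration \cite{NNG} and tuned ADMM \cite{GB} take the square root of the Hessian condition number, which here leaves $\kappa(Y_*)$. All of these linear rate bounds degenerate as $\lambda\to0$ when $n<p$. QUIC \cite{QUIC} converges quadratically near the solution, and Nakagaki et al.\ \cite{NFKY} prove convergence of a dual spectral projected gradient method.

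We know of no earlier linear rate for a first-order method on this problem that is uniform in $\lambda$ when $n<p$. Interior point methods are insensitive to conditioning and need $O(p^7\log(1/\epsilon))$ operations, up to a logarithm of the initial gap \cite{Lu10}. That power of $p$ is smaller than the one we prove for G-AMA, but those methods solve linear systems in order $p^2$ unknowns.

\subsection*{Generic and Smoothed Analysis}
It is standard that quadratic growth implies linear convergence \cite{NNG}. Quadratic growth under generic linear perturbations is studied in \cite{DIL}. In the smoothed model of Spielman and Teng \cite{ST}, Anagnostides and Sandholm \cite{AS} removed the condition number from the rates of gradient methods for matrix games. Our random data bound is in the same spirit. In (\ref{dual}), however, the objective is not perturbed and $S$ keeps rank $n$, so the Hessian remains arbitrarily ill-conditioned.

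\section{G-AMA: The algorithm and its step sizes}
\subsection{Methodology and problem formulation}
Let $\mathcal C_\lambda$ clip each entry of a matrix to $[-\lambda,\lambda]$. After the primal variables are eliminated, one step of G-AMA is
\begin{equation}\label{iter}
Y_+=S+\mathcal C_\lambda(Y-S+\tau Y^{-1}),
\end{equation}
which is the projection of $Y+\tau Y^{-1}$ onto $\B$. We call the step \emph{admissible} if
\begin{equation}\label{descent}
f(Y_+)\le f(Y)-\la Y^{-1},Y_+-Y\ra+\frac1{2\tau}\|Y_+-Y\|_F^2 .
\end{equation}
This forces $Y_+\succ0$. It is the descent test of \cite{DR}, with the sign of the linear term corrected. Throughout,
\begin{equation}\label{alpha}
a=\lambda+\lambda_{\min}(S),\qquad\alpha=\frac{a}{p(1+2\log p)} .
\end{equation}
Thus $a=\lambda$ when $n<p$.

\begin{algorithm}[h]
\caption{G-AMA \cite{DR}, with two step size rules}\label{alg}
Start at $Y_0=S+\lambda I$. Obtain $Y_{k+1}$ from $Y_k$ by (\ref{iter}) with step $\tau_k$, and stop if $Y_{k+1}=Y_k$.

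\smallskip
\emph{Rule A.} Take $\tau_k=\alpha^2/8$.

\smallskip
\emph{Rule B.} Fix $c\in(0,1)$. Take the largest admissible step among $c^j\tau_{k,0}$, $j=0,1,\ldots$, where $\tau_{0,0}>0$ is arbitrary and
\[
\tau_{k,0}=\frac{\|Y_k-Y_{k-1}\|_F^2}{\la Y_k-Y_{k-1},\,Y_{k-1}^{-1}-Y_k^{-1}\ra}\qquad(k\ge1).
\]
\end{algorithm}

Rule B is the Barzilai--Borwein rule \cite{BB} with backtracking. It is used in the experiments of \cite{DR}, but its steps need not obey the restriction in (\ref{old}). Our iteration counts for Rule B do not include rejected trial steps. Each step costs $O(p^3)$ operations and $O(p^2)$ memory.

\section{Convergence analysis and rate of convergence}
We first express the rate through a growth constant $\Theta$ and control the step sizes. We then bound $\Theta$ independently of $\lambda$, once for generic data and once for random data. Appendix B contains the proofs.

Call a symmetric matrix $D$ \emph{feasible} if $Y_*+D\in\B$. We do not require $Y_*+D\succ0$.

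\begin{lemma}\label{basic}
Problem (\ref{dual}) has a unique solution, and for every $Y=Y_*+D\in\B$:
\begin{enumerate}
\item[(i)] $(X_*)_{ij}D_{ij}\le0$ for all $i,j$, and $\la X_*,Y\ra\le p$;
\item[(ii)] $\lambda\|X_*\|_1\le p$ and $\tr X_*\le p/a$;
\item[(iii)] $\|Y-S\|_F\le pa$, $\ Y\preceq pY_0$ and $Y_0\succeq aI$.
\end{enumerate}
\end{lemma}

For feasible $D$ define
\[
\E(D)=\sum_{i,j}|(X_*)_{ij}|\,|D_{ij}|+\|X_*^{1/2}DX_*^{1/2}\|_F^2,
\qquad
\Theta=\max\Big\{4p^2,\ \sup_{D\ne0\text{ feasible}}\frac{\|D\|_F^2}{a^2\E(D)}\Big\}.
\]
The second term of $\E$ is the curvature of $f$. The first is the cost of leaving the active constraints, which an analysis through strong convexity discards.

\begin{lemma}\label{growth}
We have $\Theta\le(2p+\|S\|_2/a)^2$. Every admissible step from a positive definite $Y\in\B$ satisfies
\[
\Big(1+\frac{\tau}{2\Theta a^2}\Big)\|Y_+-Y_*\|_F^2\le\|Y-Y_*\|_F^2 .
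\]
\end{lemma}

The next two lemmas show that steps of order $a^2/p^2$, up to logarithms, are available.

\begin{lemma}\label{ruleA}
Under Rule A every step is admissible, and $\tr Y_k^{-1}\le1/\alpha$ for all $k$. In particular $Y_k\succeq\alpha I$.
\end{lemma}

\begin{lemma}\label{ruleB}
Rule B is well defined, and $\tau_k\ge ca^2/(8p^2)$ for all but at most $200c^{-1}p^4\log^2p$ indices $k$.
\end{lemma}

We turn to $\Theta$. For $1\le n<p$, call $V\in\R^{p\times n}$ \emph{regular} if
\begin{enumerate}
\item[(R1)] the matrix $[V\ e_i]$ has rank $n+1$ for every coordinate vector $e_i$;
\item[(R2)] for every symmetric set $E$ of index pairs, the linear map $W\mapsto(VW^T+WV^T)_E$ has the largest rank that it attains for any $V\in\R^{p\times n}$.
\end{enumerate}
The subscript $E$ denotes restriction to the entries in $E$. Each of these finitely many conditions fails only where certain nonzero polynomials vanish. The matrices that are not regular therefore form a proper algebraic set, which has measure zero.

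\begin{lemma}\label{generic}
If $V$ is regular and $S=VV^T$, then $\sup_{\lambda>0}\Theta<\infty$.
\end{lemma}

The quantitative version uses three numbers, none of which depends on $\lambda$. For singular $S\ne0$, let $\kappa_+(S)$ be the ratio of its largest to its smallest \emph{nonzero} eigenvalue. Let $P$ be the orthogonal projector onto $\ker S$, and put $\eta(S)=\min_iP_{ii}$. Condition (R1) gives $\eta(S)>0$. Finally, if $V$ is random with rows $v_1,\ldots,v_p$ and a $C^1$ density $\rho$, put
\[
J=\max_{i\ne j}\int|\la v_j,\nabla_{v_i}\rho(V)\ra|\,dV .
\]
This measures how fast the law of $V$ changes when a multiple of one variable is added to another.

\begin{lemma}\label{shear}
Let $V$ have a $C^1$ density with $J<\infty$, and fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{onesided}
\|X_*D\|_F^2\le Q\,\E(D)\quad\text{for all feasible }D,
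\end{equation}
where $Q=1360\,p^3(p+J)\,\delta^{-1}\log(2ep^2/\delta)$.
\end{lemma}

Inequality (\ref{onesided}) is strong only for the part of $D$ that meets the large eigenvalues of $X_*$. Applying it also to the individual rows and columns of $D$ controls the rest.

\begin{lemma}\label{rows}
Let $S\ne0$ be singular with $\eta(S)>0$. If (\ref{onesided}) holds with some $Q\ge1$, then $\sqrt\Theta\le18\,pQ\,\kappa_+(S)/\eta(S)$.
\end{lemma}

We can now state the main result. From here on, $C$ denotes an absolute constant.

\begin{theorem}\label{main}
Let $Y_k$ be the iterates of Algorithm \ref{alg}.
\begin{enumerate}
\item[(a)] For every $S\succeq0$ and $\lambda>0$, Rule A gives $Y_k\succeq\alpha I$ and
\begin{equation}\label{rate}
\|Y_{k+1}-Y_*\|_F\le\gamma\|Y_k-Y_*\|_F,\qquad
\gamma=\Big(1+\frac1{16p^2(1+2\log p)^2\,\Theta}\Big)^{-1/2},
\end{equation}
for all $k\ge0$. Under Rule B the error never increases, and it contracts by the factor $(1+c/(16p^2\Theta))^{-1/2}$ at all but $200c^{-1}p^4\log^2p$ steps. With either rule, for fixed $c$ and $0<\epsilon\le1/2$, we have $\|Y_k-Y_*\|_F\le\epsilon\lambda$ after
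\[
O\big(p^2\,\Theta\,\log^2p\,\log(p/\epsilon)\big)
\]
iterations. In all cases $\Theta\le(2p+\|S\|_2/a)^2$.
\item[(b)] If $S$ is invertible or $V$ is regular, then $\sup_{\lambda>0}\Theta<\infty$. Hence, for all $n$ and $p$ and almost every $V\in\R^{p\times n}$, there is one $\gamma(V)<1$ for which the contraction in (\ref{rate}) holds for all $k\ge0$ and all $\lambda>0$.
\item[(c)] Let $n<p$, and let $V$ have a $C^1$ density with $J<\infty$. For each $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sqrt\Theta\le C\,\frac{\kappa_+(S)}{\eta(S)}\cdot\frac{p^4(p+J)\log(p/\delta)}{\delta}.
\]
\end{enumerate}
\end{theorem}

The error is measured relative to $\lambda$, so the theorem gains nothing from the shrinking of $\B$. Appendix A shows that the same iteration count holds for the duality gap.

\begin{corollary}\label{gauss}
Let $S$ be the sample covariance of $n<p$ independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$. Fix any $\lambda>0$. With probability at least $1-\delta$, Algorithm \ref{alg} reaches $\|Y_k-Y_*\|_F\le\epsilon\lambda$ within $\mathrm{poly}(p,\kappa(\Sigma),1/\delta)\log(1/\epsilon)$ iterations, and the polynomial does not depend on $\lambda$. If $n\le p/2$, then
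\[
\Theta\le C\kappa(\Sigma)^5p^{10}\delta^{-2}\log^2(p/\delta)
\]
with probability at least $1-\delta-Ce^{-p/C}$.
\end{corollary}

No sparsity, incoherence or strict complementarity is assumed in these statements.

\subsection{Connections to G-ISTA}
G-ISTA iterates the map $T_\zeta(X)=\mathcal S_{\zeta\lambda}(X-\zeta(S-X^{-1}))$, where $\mathcal S$ is entrywise soft thresholding. The analyses in \cite{GISTA} and \cite{DR} are parallel, but the two methods behave differently for small $\lambda$.

\begin{proposition}\label{gista}
Let $S\ne0$ be singular and let $\zeta>0$. If $\|T_\zeta(X)-X_*\|_F\le\gamma\|X-X_*\|_F$ for all $X$ near $X_*$, then
\[
\gamma\ge1-\frac{2p^3\lambda^2}{\max_iS_{ii}^2}.
\]
\end{proposition}

The flat direction responsible for this is $X_*$ itself, which the sparsity pattern never blocks. In contrast, the step of Rule A is admissible at every $Y\in\B$ near $Y_*$, by Lemmas \ref{basic} and \ref{safe}. So G-AMA contracts that whole neighborhood by the factor $\gamma(V)$.

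\subsection{Connections to graph rigidity}
Any limit point of $\lambda X_*$ as $\lambda\to0$ is a positive semidefinite matrix whose kernel is $\range V$. In rigidity theory this is an equilibrium stress of maximal rank for the rows of $V$. The unblocked flat directions of $f$ are infinitesimal flexes of the graph that supports the stress. The proof of Lemma \ref{generic} excludes them by combining the constant rank argument of Asimow and Roth \cite{AR} with the stress argument of Connelly \cite{Con}. Its last step is related to the treatment of affine flexes in \cite{CGT}. Rigidity was applied to Gaussian graphical models in \cite{GS,BDG}, to decide when the maximum likelihood estimate exists.

\section{Generalized G-AMA}
\subsection{Methodology}
\subsection*{General bound constraints}
Entrywise bounds on the covariance were proposed in \cite{DR}. Fix $w\in(0,1]$ and symmetric weights $l_{ij},u_{ij}\in[w,1]$, and replace $\B$ by
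\begin{equation}\label{box}
\{Y=Y^T:-\lambda l_{ij}\le Y_{ij}-S_{ij}\le\lambda u_{ij}\}.
\end{equation}
The algorithm now projects onto this box and starts at $Y_0=S+w\lambda I$. We set $a=w\lambda+\lambda_{\min}(S)$.

\subsection*{Acceleration}
Let $\varphi(y)=-\log y$ for $y\ge a/(2p)$, and continue $\varphi$ to the left by its second order Taylor polynomial at $a/(2p)$. Then $\tilde f(Y)=\tr\varphi(Y)$ is convex on all symmetric matrices. Its gradient $\varphi'(Y)$ costs one eigendecomposition and is Lipschitz in the Frobenius norm with constant $L=4p^2/a^2$. We minimize $\tilde f$ over $\B$ by FISTA \cite{BT} with step $1/L$, restarted every $m$ steps. Smoothing the dual follows \cite{Lu09}, and restarting under quadratic growth follows \cite{NNG}.

\subsection{Convergence Analysis}
\begin{theorem}\label{general}
(a) For the box (\ref{box}), Theorem \ref{main} holds with $p$ replaced by $p/w$ in $\alpha$ and in all bounds.

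(b) For Problem (\ref{dual}), each run of $m\ge23p\sqrt\Theta$ FISTA steps at least halves the Frobenius distance to $Y_*$.
\end{theorem}

Any of the upper bounds on $\Theta$ may be used to choose $m$. The accelerated method therefore needs $O(p(p+\|S\|_2/\lambda)\log(p/\epsilon))$ iterations for every $S$, and a number independent of $\lambda$ for regular $V$. For Gaussian data with $n\le p/2$, one can take $m$ of order $\kappa(\Sigma)^{5/2}p^6\delta^{-1}\log(p/\delta)$.

\section{Examples}
\subsection*{The eigenvalue bound is nearly optimal}
Let $S=2\lambda zz^T$ with $z=(2,1,\ldots,1)^T$, and let $Y=S+\lambda(2I-\mathbf 1\mathbf 1^T)$. Direct multiplication shows that $X=Y^{-1}$ has entries
\[
X_{11}=\frac{p+1}{18\lambda},\qquad X_{1j}=X_{j1}=-\frac1{6\lambda},\qquad X_{jj}=\frac1{2\lambda}\qquad(j\ge2),
\]
and zeros elsewhere. We have $X\succ0$, and $Y_{ij}-S_{ij}=\lambda\sign X_{ij}$ on its support. So $Y=Y_*$ and $\lambda_{\min}(Y_*)\le18\lambda/(p+1)$. The value of $\alpha$ in (\ref{alpha}) thus cannot be increased by more than a factor $O(\log p)$.

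\subsection*{Some data must be excluded}
Let $S=\left(\begin{smallmatrix}2&1&0\\1&2&0\\0&0&0\end{smallmatrix}\right)$, which violates (R1), and let $\lambda\le1/4$. The same optimality test gives $Y_*=Y_0-\lambda(e_1e_2^T+e_2e_1^T)$. The iterates are block diagonal, and their upper block is at least $I/2$. Under Rule A the $(1,2)$ entry therefore moves by at most $2\tau_k\le\lambda^2$ per step. Halving the error takes at least $1/(2\lambda)$ steps, so Theorem \ref{main}(b) does not extend to every $V$.

\section{Conclusion}
For almost every dataset, G-AMA converges linearly at a rate that is uniform over the whole regularization path, although the solutions on that path become arbitrarily ill-conditioned when $n<p$. Constant step G-ISTA has no such contraction bound. Two quantitative questions remain open. Our powers of $p$ are large and do not predict observed iteration counts. Also, the bound that holds for all $\lambda$ simultaneously is not explicit, while the polynomial bound is proved for each $\lambda$ fixed in advance, and hence for any fixed finite grid by a union bound.

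\appendix
\section{Algorithm Details}
We use two estimates for $f$ repeatedly. Let $A\succ0$, let $R$ be symmetric, and put $\nu=\|A^{-1/2}RA^{-1/2}\|_F$. Then
\begin{align}
f(A+R)-f(A)+\la A^{-1},R\ra&\ge\tfrac14\min\{\nu^2,1\},\label{low}\\
f(A+R)-f(A)+\la A^{-1},R\ra&\le\nu^2\quad\text{and}\quad A+R\succeq A/2\qquad\text{if }\nu\le\tfrac12.\label{up}
\end{align}
Indeed, when it is finite, the left side is the sum of $\theta-\log(1+\theta)=\int_0^\theta\frac{u}{1+u}\,du$ over the eigenvalues $\theta$ of $A^{-1/2}RA^{-1/2}$. This integral is at least $\frac14\min\{\theta^2,1\}$ for $\theta>-1$, and at most $\theta^2$ for $|\theta|\le\frac12$.

\subsection{Termination criteria}
Suppose that $Y\in\B$ and $\|Y-Y_*\|_F\le\epsilon\lambda$ with $\epsilon\le1/(2p)$. Since $\|X_*\|_F\le p/\lambda$, (\ref{up}) gives $Y^{-1}\preceq2X_*$. Hence $\|Y^{-1}-X_*\|_F\le2p^2\epsilon/\lambda$. The duality gap of the pair $(Y^{-1},Y)$ is $\lambda\|Y^{-1}\|_1-\la Y^{-1},Y-S\ra$, and it vanishes at $Y_*$. It is therefore at most
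\[
2p\lambda\|Y^{-1}-X_*\|_F+\|X_*\|_F\,\epsilon\lambda\le5p^3\epsilon .
\]

\subsection{Choice of step size}
The following facts are standard for proximal gradient methods; compare \cite{BT}.

\begin{lemma}\label{safe}
Let $Y\in\B$ be positive definite and let $t=\tr Y^{-1}$. Every step $\tau\le1/(2t^2)$ is admissible and gives $Y_+\succeq Y/2$. For every admissible step and every $Y'\in\B$,
\begin{equation}\label{three}
f(Y_+)\le f(Y)-\la Y^{-1},Y'-Y\ra+\frac{\|Y'-Y\|_F^2-\|Y'-Y_+\|_F^2}{2\tau}.
\end{equation}
In particular, $f(Y)-f(Y_+)\ge\|Y_+-Y\|_F^2/(2\tau)$.
\end{lemma}
\begin{proof}
Projection is nonexpansive, so $\|Y_+-Y\|_F\le\tau t$. With $A=Y$ and $R=Y_+-Y$ we get $\nu\le t\|R\|_F\le\frac12$, and (\ref{up}) proves the first claim. The right side of (\ref{descent}), as a function of $Y_+$, is $(1/\tau)$-strongly convex and is minimized over $\B$ by (\ref{iter}). This gives (\ref{three}). The last claim is the case $Y'=Y$.
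\end{proof}

\section{Lemmas and Proofs from Sections 3 and 4}
We write $X=X_*$, $U_*=Y_*-S$ and $t_k=\tr Y_k^{-1}$.

\subsection{Proof of Lemma \ref{basic}}
The function $f$ is lower semicontinuous, strictly convex on its domain, and finite at $Y_0$. It thus has a unique minimizer on the compact set $\B$, characterized by $\la X,D\ra\le0$ for all feasible $D$. Equivalently, $\la X,Y\ra\le p$ on $\B$. Keeping only the entries $(i,j)$ and $(j,i)$ of $D$ preserves feasibility, which proves (i). For (ii), take $Y=S+\lambda\sign X$ and $Y=Y_0$, and use $\la X,S\ra\ge0$ and $Y_0\succeq aI$. For (iii), note that $\|Y-S\|_F\le p\lambda$, so $Y\preceq S+p\lambda I\preceq pY_0$. \qed

\medskip
Part (iii) also shows that $\B$ has diameter at most $2pa$, and that
\begin{equation}\label{gap0}
f(Y_0)-f(Y_*)\le p\log p .
\end{equation}

\subsection{Proof of Lemma \ref{growth}}
We have $\E(D)\ge\|D\|_F^2/\|Y_*\|_2^2$ and $\|Y_*\|_2\le\|S\|_2+pa$, which gives the bound on $\Theta$. By Lemma \ref{basic}(i), the first term of $\E(D)$ equals $-\la X,D\ra$. Using (\ref{low}), and then $\|D\|_F^2\le4p^2a^2\le\Theta a^2$, we get
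\begin{equation}\label{qg}
f(Y_*+D)-f(Y_*)\ge\tfrac14\min\{\E(D),1\}\ge\frac{\|D\|_F^2}{4\Theta a^2}
\end{equation}
for every feasible $D$. Inequality (\ref{three}) with $Y'=Y_*$ and the convexity of $f$ give
\[
2\tau\,(f(Y_+)-f(Y_*))\le\|Y-Y_*\|_F^2-\|Y_+-Y_*\|_F^2 .
\]
Now apply (\ref{qg}) with $D=Y_+-Y_*$. \qed

\subsection{Proof of Lemma \ref{ruleA}}
Put $\tau=\alpha^2/8$. We have $t_0\le p/a\le1/\alpha$. Let $k\ge1$, and assume that $Y_j\succ0$ and $t_j\le1/\alpha$ for all $j<k$. By Lemma \ref{safe}, these steps are admissible and $Y_k\succeq Y_{k-1}/2$. Thus $t_k\le2/\alpha$, and step $k$ is admissible too.

The matrices $Y_0,\ldots,Y_k$ lie in the convex set $\{Y\succeq\alpha I/2\}$. On this set the derivative $I-\tau Y^{-1}\otimes Y^{-1}$ of $Y\mapsto Y+\tau Y^{-1}$ has spectrum in $[\frac12,1]$, so the map (\ref{iter}) is nonexpansive there. The step lengths $r_j=\|Y_{j+1}-Y_j\|_F$ therefore satisfy $r_0\ge\cdots\ge r_k$. By Lemma \ref{safe},
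\[
\frac{r_k\|Y_0-Y_k\|_F}{\tau}\le\sum_{j<k}\frac{r_j^2}{\tau}\le2(f(Y_0)-f(Y_k)).
\]
Apply (\ref{three}) with $Y=Y_k$ and $Y'=Y_0$. Since $\la Y_k^{-1},Y_0-Y_k\ra\ge at_k-p$ and $\|Y_0-Y_k\|_F^2-\|Y_0-Y_{k+1}\|_F^2\le2r_k\|Y_0-Y_k\|_F$, we obtain
\[
at_k-p\le f(Y_k)-f(Y_{k+1})+2(f(Y_0)-f(Y_k))\le2p\log p,
\]
where the last step uses (\ref{gap0}). Hence $t_k\le1/\alpha$, which completes the induction. \qed

\subsection{Proof of Lemma \ref{ruleB}}
Let $R=Y_k-Y_{k-1}\ne0$. The denominator of $\tau_{k,0}$ is $\tr(RY_{k-1}^{-1}RY_k^{-1})$, which lies in $(0,t_{k-1}t_k\|R\|_F^2]$. By Lemma \ref{safe}, backtracking terminates and
\begin{equation}\label{bb}
\tau_k\ge\min\Big\{\frac1{t_{k-1}t_k},\ \frac c{2t_k^2}\Big\}\qquad(k\ge1).
\end{equation}
Call $k$ \emph{large} if $t_k>2p/a$. The index $0$ is not large. A large index is of the first kind if $t_{k-1}\le2t_k$, and of the second kind otherwise.

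Let $k$ be of the first kind, so that $\tau_k\ge c/(2t_k^2)$. Use (\ref{three}) with $Y'=Y_k+\theta(Y_0-Y_k)$, where $\theta=c/(16p^2at_k)\le1$. This gives
\[
f(Y_k)-f(Y_{k+1})\ge\theta(at_k-p)-\frac{\theta^2(2pa)^2}{2\tau_k}
\ge\frac{\theta at_k}2-\frac{4p^2(\theta at_k)^2}{c}=\frac c{64p^2}.
\]
As $f(Y_k)$ never increases, (\ref{gap0}) allows at most $64c^{-1}p^3\log p$ indices of the first kind.

The eigenvalues of $Y_0^{-1}Y_k$ are at most $p$, and their product is at least $1$. So $Y_k\succeq p^{1-p}Y_0$ and $t_k\le p^p/a$ for every $k$. A maximal run of $m$ consecutive indices of the second kind is immediately preceded by an index $k$ of the first kind with $t_k>2^{m+1}p/a$. Hence $m+1\le p\log_2p$, and at most $93c^{-1}p^4\log^2p$ indices are large.

If $k\ge1$ and neither $k$ nor $k-1$ is large, (\ref{bb}) gives $\tau_k\ge ca^2/(8p^2)$. The number of remaining indices is at most $1+186c^{-1}p^4\log^2p\le200c^{-1}p^4\log^2p$. \qed

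\subsection{Proof of Lemma \ref{generic}}
Suppose that $\Theta$ is unbounded. By Lemma \ref{growth}, this can only happen as $\lambda\to0$. So there are penalties $\lambda_m\to0$, with corresponding $a_m$, $X_m$, $\E_m$, and feasible matrices $D_m\ne0$ such that $a_m^2\E_m(D_m)/\|D_m\|_F^2\to0$. Put $\Omega_m=a_mX_m$ and $H_m=D_m/\|D_m\|_F$. Since $\|D_m\|_F\le2pa_m$,
\[
\frac1{2p}\sum_{i,j}|(\Omega_m)_{ij}|\,|(H_m)_{ij}|+\|\Omega_m^{1/2}H_m\Omega_m^{1/2}\|_F^2\le\frac{a_m^2\E_m(D_m)}{\|D_m\|_F^2}\longrightarrow0 .
\]
As $\tr\Omega_m\le p$, we may assume that $\Omega_m\to\Omega\succeq0$ and $H_m\to H$, where $\|H\|_F=1$.

Lemma \ref{basic}(i) gives $\la\Omega_m,S\ra\le pa_m$, so $\Omega V=0$. By Weyl's inequality, at least $p-n$ eigenvalues of $X_m^{-1}$ are at most $pa_m$. So at least $p-n$ eigenvalues of $\Omega$ are at least $1/p$, and $\ker\Omega=\range V$. Let $E$ be the support of $\Omega$. Recall that $P$ projects onto $\ker S=\range\Omega$. The displayed limit now says that
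\begin{equation}\label{flex}
H_E=0,\qquad PHP=0 .
\end{equation}

We claim that \emph{every} symmetric $H$ satisfying (\ref{flex}) has $\Omega H=0$. The equation $PHP=0$ means that $H=VW^T+WV^T$ for some $W$. The equation $H_E=0$ then says that $W$ is in the kernel of the derivative at $V$ of the map $V'\mapsto(V'V'^T)_E$. By (R2) this derivative has maximal rank at $V$, and hence constant rank near $V$. The constant rank theorem yields a smooth curve $V(t)$ through $V(0)=V$, with velocity $W$ at $t=0$, along which $(V(t)V(t)^T)_E$ is constant. Since $\Omega$ is supported on $E$,
\[
\|\Omega^{1/2}V(t)\|_F^2=\la\Omega,V(t)V(t)^T\ra=\la\Omega,VV^T\ra=0 .
\]
So $\Omega V(t)=0$ for all small $t$. Hence $\Omega W=0$ and $\Omega H=0$, as claimed.

Return to the limit $H$, fix $i$, and let $z=He_i$. The claim gives $\Omega z=0$, and so $Pz=0$. Each entry of $H'=e_iz^T+ze_i^T$ is a multiple of the corresponding entry of $H$. Thus $H'$ also satisfies (\ref{flex}), and the claim gives $0=\Omega H'=(\Omega e_i)z^T$. By (R1), $\Omega e_i\ne0$, so $z=0$. This holds for every $i$, contradicting $\|H\|_F=1$. \qed

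\subsection{Proof of Lemma \ref{shear}}
We add a multiple of one variable to another and follow the optimal value. Its slope is monotone up to a linear term, with constants free of $\lambda$. A maximal inequality then shows that the slope rarely changes quickly, and this bounds one entry of $XD$.

Fix $i\ne j$, and put $G_t=I+te_ie_j^T$, $S_t=G_{-t}SG_{-t}^T$ and $h_0=1/(10p)$. Note that $G_tG_h=G_{t+h}$ and $\det G_t=1$. Let $U$ range over the fixed box $\B-S$, and read $\log\det$ as $-\infty$ outside the positive definite cone. Define
\[
\psi(t)=\max_U\log\det(S_t+U)=\max_U\log\det(S+G_tUG_t^T).
\]
Define also
\[
b(S)=2(X_*U_*)_{ij},\qquad M_{ij}(S)=52p^2+\sup_{0<|h|\le h_0}\frac{b(S_h)-b(S)}h ,
\]
where $b(S_h)$ is computed from the solution for $S_h$. Lemma \ref{basic}(ii) gives $|b|\le2p$. By uniqueness and compactness, the solution depends continuously on $S$. So $M_{ij}$ is lower semicontinuous and hence measurable. It may be infinite.

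\medskip\noindent\emph{Step 1: a lower bound for $\psi$.}
Let $Y=S+U\in\B$ be positive definite with $Z=Y^{-1}\preceq2X$. We claim that
\begin{equation}\label{semi}
\psi(h)\ge\log\det Y+2h(ZU)_{ij}-26p^2h^2\qquad(|h|\le h_0).
\end{equation}
With $u=Ue_j$, we have $S+G_hUG_h^T=Y+R$, where
\[
R=h(e_iu^T+ue_i^T)+h^2U_{jj}e_ie_i^T .
\]
By Lemma \ref{basic}(ii),
\begin{equation}\label{cancel}
X_{ii}\le p/\lambda,\qquad u^TXu\le\lambda^2\|X\|_1\le p\lambda,
\end{equation}
and the same bounds hold for $Z$ with an extra factor $2$. Therefore
\[
\|Z^{1/2}RZ^{1/2}\|_F\le2|h|\sqrt{Z_{ii}\,u^TZu}+h^2\lambda Z_{ii}\le4p|h|+2ph^2\le5p|h|\le\tfrac12 .
\]
Also $\la Z,R\ra\ge2h(ZU)_{ij}-2ph^2$. Now (\ref{up}) gives (\ref{semi}), because $25p^2+2p\le26p^2$.

Apply (\ref{semi}) at the solution for $S_t$ with increment $h$, and at the solution for $S_{t+h}$ with increment $-h$. For all $t$ and all $|h|\le h_0$ this gives
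\begin{equation}\label{both}
b(S_t)h-26p^2h^2\le\psi(t+h)-\psi(t)\le b(S_{t+h})h+26p^2h^2 .
\end{equation}
It follows that $\mu(t)=b(S_t)+52p^2t$ is nondecreasing, and that
\begin{equation}\label{maximal}
M_{ij}(S_t)=\sup_{0<|h|\le h_0}\frac{\mu(t+h)-\mu(t)}h\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: one entry of $XD$.}
Let $M=M_{ij}(S)$ be finite and let $D\ne0$ be feasible. We show that
\begin{equation}\label{entry}
(XD)_{ij}^2\le(2M+58p^2)\,\E(D).
\end{equation}
Every entry of $XD$ is at most $2\lambda\|X\|_1\le2p$ in absolute value, so we may assume that $\E(D)\le\frac14$. Write $Y=Y_*+D=S+U$. By (\ref{up}), $Y\succ0$, $Z=Y^{-1}\preceq2X$ and $\psi(0)-\log\det Y\le\E(D)$. The upper bound in (\ref{both}) gives
\[
\psi(h)\le\psi(0)+b(S)h+(M-26p^2)h^2 .
\]
Put $\xi=(ZU-XU_*)_{ij}$. Comparing the last display with (\ref{semi}), we get
\[
2h\xi\le\E(D)+Mh^2\qquad(|h|\le h_0).
\]
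Choose $h$ with the sign of $\xi$ and with $h^2=\E(D)/(M+25p^2)\le h_0^2$. Then $\xi^2\le(M+25p^2)\E(D)$.

Since $Z-X=-XDZ$, we have $ZU-XU_*=XD-XDZU$. By (\ref{cancel}),
\[
|(XDZU)_{ij}|\le\sqrt{X_{ii}}\;\|X^{1/2}DX^{1/2}\|_F\;\|X^{-1/2}ZX^{-1/2}\|_2\;\sqrt{u^TXu}\le2p\sqrt{\E(D)} .
\]
So $(XD)_{ij}^2\le2\xi^2+8p^2\E(D)$, which proves (\ref{entry}).

The diagonal entries satisfy $|(XD)_{ii}|\le\min\{\E(D),2p\}$, so their squares are at most $2p\,\E(D)$. Summing over all entries, we find that (\ref{onesided}) holds with the constant
\begin{equation}\label{Qsum}
58p^4+2\sum_{i\ne j}M_{ij}(S).
\end{equation}

\medskip\noindent\emph{Step 3: the tail of $M_{ij}$.}
We use the covering proof of the Hardy--Littlewood maximal inequality. Fix $S$ and $K>0$. By (\ref{maximal}), each $t\in[0,1/p]$ with $M_{ij}(S_t)>K$ lies in a closed interval $I\subset[-h_0,1/p+h_0]$ across which $\mu$ increases by more than $K|I|$. By Vitali's covering lemma, these points are covered by the fivefold dilations of a disjoint family of such intervals. The total increase of $\mu$ on $[-h_0,1/p+h_0]$ is at most $4p+52p^2(1/p+2h_0)\le67p$. Hence
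\begin{equation}\label{weak}
\big|\{t\in[0,1/p]:M_{ij}(S_t)>K\}\big|\le335p/K .
\end{equation}

Let $\dot\rho(V)=\la v_j,\nabla_{v_i}\rho(V)\ra$, so that $\frac d{dt}\rho(G_tV)=\dot\rho(G_tV)$. The value of a $C^1$ function at an endpoint of an interval is at most its average plus its total variation. Thus
\[
\rho(V)\le\int_0^{1/p}(p\rho+|\dot\rho|)(G_tV)\,dt .
\]
Integrate this over $F=\{V:M_{ij}(VV^T)>K\}$. The map $V\mapsto G_tV$ preserves Lebesgue measure, so Tonelli's theorem and (\ref{weak}) give
\[
\Pr(F)\le\int(p\rho+|\dot\rho|)(V)\int_0^{1/p}\mathbf 1_F(G_{-t}V)\,dt\,dV\le\frac AK,\qquad A=335p(p+J).
\]

\medskip\noindent\emph{Step 4: summation.}
Take $K=2p^2A/\delta$. With probability at least $1-\delta/2$, all $M_{ij}$ are at most $K$. The tail bound also gives
\[
\mathbb E\min\{M_{ij},K\}\le A+A\log(K/A)=A\log(2ep^2/\delta).
\]
Markov's inequality for the sum of the truncated variables now shows that, with probability at least $1-\delta$,
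\[
\sum_{i\ne j}M_{ij}\le2p^2A\,\delta^{-1}\log(2ep^2/\delta).
\]
Since $\log(2ep^2/\delta)\ge3$, the constant (\ref{Qsum}) is then at most $Q$. \qed

\subsection{Proof of Lemma \ref{rows}}
Write $\eta=\eta(S)$, and let $s$ be the smallest nonzero eigenvalue of $S$. If $a\ge\eta s/(16pQ)$, Lemma \ref{growth} gives $\sqrt\Theta\le2p+16pQ\kappa_+(S)/\eta$, which suffices. Assume from now on that
\begin{equation}\label{small}
a<\eta s/(16pQ).
\end{equation}

We need two facts about $X$. As $\|U_*\|_2\le pa\le s/2$, each eigenvalue $y$ of $Y_*$ is either at most $pa$ or at least $s/2$. In both cases $1/y\le pa/y^2+2/s$, so
\begin{equation}\label{split}
X\preceq pa\,X^2+(2/s)I .
\end{equation}
Next, let $z=Pe_i$. Since $Sz=0$, the Cauchy--Schwarz inequality gives
\[
P_{ii}^2=(e_i^Tz)^2\le X_{ii}\,z^TY_*z=X_{ii}\,z^TU_*z\le X_{ii}\,pa\,P_{ii}.
\]
Hence $X_{ii}\ge x$ for all $i$, where $x=\eta/(pa)$.

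Let $D$ be feasible. Fix $i$, and put $d=De_i$ and $\ell_i=-(Xd)_i$. By Lemma \ref{basic}(i), we have $d_i\le0$, $\ell_i\ge0$ and $\sum_i\ell_i\le\E(D)$. The matrix $D'=\frac12(e_id^T+de_i^T)$ is feasible, because each of its entries is $0$, $\frac12$ or $1$ times the corresponding entry of $D$. It satisfies
\[
\E(D')\le\ell_i+X_{ii}\,d^TXd .
\]
Row $i$ of $XD'$ is $\frac12(X_{ii}d-\ell_ie_i)^T$. Since $d_i\le0\le\ell_i$, its norm is at least $\frac12X_{ii}\|d\|$. Applying (\ref{onesided}) to $D'$, and then (\ref{split}), we get
\[
\|d\|^2\le\frac{4Q\ell_i}{X_{ii}^2}+\frac{4Q}{X_{ii}}\,d^TXd
\le\frac{4Q\ell_i}{x^2}+\frac{4Qpa}{x}\|Xd\|^2+\frac{8Q}{xs}\|d\|^2 .
\]
By (\ref{small}), the last coefficient is at most $\frac12$. Also $pa\le1/x$. Therefore $\|d\|^2\le8Qx^{-2}(\ell_i+\|Xd\|^2)$. Sum over $i$, and apply (\ref{onesided}) to $D$ itself:
\[
\|D\|_F^2\le8Q(1+Q)x^{-2}\,\E(D)\le(4pQ/\eta)^2a^2\,\E(D).
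\]
Since $4pQ/\eta\ge2p$, this gives $\sqrt\Theta\le4pQ/\eta$. \qed

\subsection{Proof of Theorem \ref{main}}
For (a), insert the step sizes of Lemmas \ref{ruleA} and \ref{ruleB} into Lemma \ref{growth}. The iteration count follows from $\|Y_0-Y_*\|_F\le2p\lambda$. It absorbs the exceptional steps of Rule B because $\Theta\ge4p^2$.

For (b), if $S$ is invertible then Lemma \ref{growth} gives $\Theta\le(2p+\kappa(S))^2$. This covers almost every $V$ when $n\ge p$. When $n<p$, use Lemma \ref{generic}.

For (c), note that $V$ satisfies (R1) almost surely, and combine Lemmas \ref{shear} and \ref{rows}. \qed

\subsection{Proof of Corollary \ref{gauss}}
The numbers $J$, $\kappa_+$ and $\eta$ do not change when $V$ is rescaled. So let $V=\Sigma^{1/2}N$, where $N$ has independent standard normal entries. Let $x_1,\ldots,x_n$ be the columns of $V$, and write $\kappa=\kappa(\Sigma)$. Then
\[
\la v_j,\nabla_{v_i}\log\rho\ra=-\sum_{k=1}^n(\Sigma^{-1}x_k)_i\,(x_k)_j .
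\]
For $i\ne j$, the two factors in each term are jointly Gaussian and uncorrelated, hence independent. So $J^2\le n\max_{i,j}(\Sigma^{-1})_{ii}\Sigma_{jj}\le n\kappa$.

Clearly $\kappa_+(S)\le\kappa\,\kappa_+(NN^T)$. Moreover,
\[
P_{ii}=\min_y\|\Sigma^{1/2}(\Sigma^{-1/2}e_i-Ny)\|^2\ge B_i/\kappa,
\]
where $B_i$ is the squared distance from a fixed unit vector to $\range N$. By rotation invariance, $B_i$ has the law of $(g_1^2+\cdots+g_{p-n}^2)/\|g\|^2$ for a standard normal vector $g\in\R^p$.

Let $n\le p/2$. The singular values of $N$ lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Take $t=\sqrt p/10$. Chi-square tail bounds give $\min_iB_i\ge\frac14$ with probability at least $1-Ce^{-p/C}$. On these two events $\kappa_+(S)/\eta(S)\le C\kappa^2$, and Theorem \ref{main}(c) gives the stated bound on $\Theta$.

For general $n<p$, crude estimates suffice. Markov's inequality gives $\|N\|_F^2\le p^2/\delta$, except with probability $\delta$. Because $\Pr(|g_1|<t)\le t$, each column of $N$ is at distance at least $\delta/p$ from the span of the others, except with total probability $\delta$. The least singular value of $N$ is then at least $\delta p^{-3/2}$. The same two inequalities give $\min_iB_i\ge\delta^3/p^4$, except with probability $2\delta$. So $\kappa_+(S)/\eta(S)\le\kappa^2p^9\delta^{-6}$ with probability at least $1-4\delta$. Apply Theorem \ref{main}(a) and (c), and replace $\delta$ by $\delta/5$. \qed

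\subsection{Proof of Proposition \ref{gista}}
We may assume that $\gamma\le1$. Let $E$ be the support of $X_*$. On $E$, the matrix $X_*-\zeta(S-Y_*)$ equals $X_*+\zeta\lambda\sign X_*$, so soft thresholding acts locally on these entries as a translation. For symmetric $H\ne0$ supported on $E$, it follows that
\[
\la H,T_\zeta(X_*+tH)-X_*\ra=t\big(\|H\|_F^2-\zeta\la H,Y_*HY_*\ra\big)+O(t^2).
\]
Hence $\gamma\ge|1-\zeta\la H,Y_*HY_*\ra/\|H\|_F^2|$. The choice $H=e_ie_i^T$ gives $\zeta\le2/(S_{ii}+\lambda)^2$ for every $i$. The choice $H=X_*$ gives $\gamma\ge1-\zeta p/\|X_*\|_F^2$. Finally, $S$ is singular, so $\lambda_{\min}(Y_*)\le p\lambda$ and $\|X_*\|_F\ge1/(p\lambda)$. \qed

\subsection{Proof of Theorem \ref{general}}
(a) Put $\bar p=p/w$. Lemma \ref{basic}(i) is unchanged. Testing it with $S+w\lambda\sign X$ and with $Y_0\succeq aI$ gives $\lambda\|X\|_1\le\bar p$ and $\tr X\le\bar p/a$. For $Y$ in the box, $\|Y-S\|_F\le p\lambda\le\bar pa$ and $Y\preceq S+p\lambda I\preceq\bar pY_0$. So Lemma \ref{basic} holds with $\bar p$ in place of $p$. Beyond that lemma, the proof of Theorem \ref{main} uses only that the dimension is at most $\bar p$, and that $\B-S$ is a box, independent of $S$, which contains $0$ and has entries bounded by $\lambda$. Both facts remain true.

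(b) Let $D$ be feasible. If $\E(D)\le\frac14$, then $Y_*+D\succeq Y_*/2\succeq aI/(2p)$. So $\tilde f$ agrees with $f$ at $Y_*$ and at $Y_*+D$, and (\ref{qg}) applies. If $\E(D)>\frac14$, choose $t\in(0,1)$ with $\E(tD)=\frac14$. Convexity then gives $\tilde f(Y_*+D)-\tilde f(Y_*)\ge\frac1{16}$. In both cases,
\[
\tilde f(Y_*+D)-\tilde f(Y_*)\ge\tfrac1{16}\min\{\E(D),1\}\ge\frac{\|D\|_F^2}{16\Theta a^2}.
\]
In particular, $Y_*$ minimizes $\tilde f$ over $\B$. By \cite[Theorem 4.4]{BT}, $m$ FISTA steps from $Y$ produce $Y'\in\B$ with $\tilde f(Y')-\tilde f(Y_*)\le2L\|Y-Y_*\|_F^2/(m+1)^2$. Therefore
\[
\|Y'-Y_*\|_F^2\le\frac{128p^2\Theta}{(m+1)^2}\|Y-Y_*\|_F^2\le\tfrac14\|Y-Y_*\|_F^2,
\]
as required. \qed

\end{document}
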